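# Multilevel virtual controls and the complexity of semilinear elliptic optimal control problems with pointwise state and control constraints

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49M41, 49M29, 65N55, 65Y20.

*Key words and phrases.* Optimal control, semilinear elliptic equation, state constraints, virtual control, multilevel method, complexity.

**Abstract.** Distributed control of a semilinear Neumann problem in dimension $n\in\{2,3\}$ is considered under control bounds and a lower state bound of class $C^{1,1}$. Strict feasibility and quadratic growth at the global solutions are assumed. For every $\delta>0$, a deterministic method computes the minimal value up to $\varepsilon$, and a feasible control within $L^2$-distance $\sqrt\varepsilon$ of a global solution, in $O(\varepsilon^{-n/2-\delta})$ real operations. Here an element integral counts as one operation. For the minimal value, the exponent $n/2$ is best possible. The active sets may overlap, and the dual variables need not be unique. The method rests on a regularization with one virtual control per mesh level.

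## 1 Introduction

This paper is concerned with the amount of work needed to solve the problem

$$\left.\begin{aligned}\min\ J(y,u)&:=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\ Ay+d(x,y)&=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\ u_a\le u&\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega,\end{aligned}\right\}\tag{P}$$

whose data are specified in Assumption 1.1.

Since the multiplier of the state constraint is a measure, numerical methods usually start from a regularization, for instance of Moreau–Yosida [12], Lavrentiev [16] or virtual control type [14]. Krumbiegel, Neitzel and Rösch [13] analyzed the last of these for (P). They estimated the regularization error and showed that a second order sufficient condition passes to the regularized problems when the dual variables are unique. Further error estimates are given in [11]. Such results do not tell us what a given accuracy costs, because the regularized problems become ill-conditioned in the limit.

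A mesh of width $\sqrt\varepsilon$ has $N\sim\varepsilon^{-n/2}$ nodes. The natural question is whether the minimal value can be found up to $\varepsilon$ with little more than $N$ operations. Multigrid theory covers second order obstacle problems [9, 23]. For the fourth order problems that arise from state constraints without control bounds, Park [19] analyzed a scalable two-level method. With both constraints, preconditioners are available for the individual Newton systems [2], but the number of active set steps can grow with the mesh [18]. In the convex case, smoothing and acceleration [17] require about $\varepsilon^{-1/2}$ state equations, hence about $N^{1+1/n}$ operations. The separator-based linear programming method of [8] has the exponents $3/2$ and $11/6$ on two- and three-dimensional meshes.

We prove that $N^{1+\delta}$ operations suffice for every $\delta>0$, and that order $N$ is necessary (Theorems 5.1 and 5.2). The upper bound holds for the global minimum of the nonconvex problem if every global solution has quadratic growth. It also holds for any local solution with quadratic growth, given a fixed initial guess close enough to it. Compared with [13], we ask for $y_c\in C^{1,1}$ instead of $C^{0,1}$, and Theorem 5.2 shows that the result fails for $C^{0,1}$. We need neither unique dual variables nor coercivity of the Lagrangian.

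The idea is to give each mesh level its own virtual control. The slack of the state constraint and the multipliers of the control constraints can be split into nonnegative pieces, one per level, which decrease rapidly. Therefore the constraints on fine levels need only small weights, and a primal-dual iteration may visit these levels rarely. Each level then consumes about the same total work.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$, $L^1(\Omega)$ and $L^\infty(\Omega)$, and $(\cdot,\cdot)$ for the integral of a product over $\Omega$. An *operation* is a real arithmetic operation, a comparison, an exponential, a point value of $y_c$, or one exact element integral in finite element assembly. The algorithm uses finitely many parameters that depend on the problem and on $\delta$, but not on $\varepsilon$.

**Assumption 1.1**

- *$\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. Further, $y_d\in L^2(\Omega)$, $y_c\in C^{1,1}(\bar\Omega)$, $\nu>0$, and $u_a<u_b$ are constants.*
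- *$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with Lipschitz coefficients, and $\partial_{n_A}$ is its conormal derivative.*
- *$d$ is measurable in $x$ and $C^2$ in $y$, and $d,d_y,d_{yy}$ are bounded on bounded sets. We have $d_y\ge0$, with strict inequality on $E\times\mathbb R$ for a set $E\subset\Omega$ of positive measure.*
- *The state belonging to the constant control $u_b$ lies strictly above $y_c$ on $\bar\Omega$.*

By the comparison principle, the last item says that some admissible control is strictly feasible.

## 2 Analysis of problem (P)

### 2.1 The state equation

Let $U_{ad}$ be the set defined by the control bounds, $G$ the control-to-state map (see [5]), and $f(u)=J(Gu,u)$. By [10, Chapter 2],

$$\|w\|_{W^{2,r}}\le C_r(\|Aw\|_{L^r}+\|w\|_{L^r}),\qquad 1<r<\infty,\tag{2.1}$$

for $w\in W^{2,r}(\Omega)$ with $\partial_{n_A}w=0$. The same holds for the adjoint $A^*$.

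Suppose that $c$ lies between $\min_{|t|\le R}d_y(\cdot,t)$ and a fixed constant, for some fixed $R$. Then $A+c$ is uniformly coercive, and its inverse is uniformly bounded from $L^r$ to $W^{2,r}$ for $2\le r<\infty$. Consequently $G$ is Lipschitz from $U_{ad}\subset L^2$ to $H^2$, and it maps weakly convergent sequences in $U_{ad}$ to uniformly convergent ones. It is also monotone. In particular, (P) has a global solution.

Fix a large $R$. For $z\in C(\bar\Omega)$ with $\|z\|_\infty\le R$, let $G_zu$ solve

$$Ay+d(x,z)+d_y(x,z)(y-z)=u,\qquad\partial_{n_A}y=0 .$$

For $u\in U_{ad}$, these functions are uniformly bounded in every $W^{2,r}$, $r<\infty$.

**Lemma 2.1** *For $u\in U_{ad}$,*

$$\|G_zu-Gu\|_{H^2}\le C\min\big\{\|Gu-z\|_\infty^2,\ \|G_zu-z\|\,\|G_zu-z\|_\infty\big\}.$$

*Proof.* Put $e=G_zu-Gu$ and $\varrho(y)=d(\cdot,y)-d(\cdot,z)-d_y(\cdot,z)(y-z)$. Then

$$Ae+d_y(\cdot,z)e=\varrho(Gu),\qquad Ae+d(\cdot,G_zu)-d(\cdot,Gu)=\varrho(G_zu).$$

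Both left sides have the form $(A+c)e$, and $|\varrho(y)|\le C|y-z|^2$. ∎

### 2.2 Exact penalization

Let $\operatorname{viol}(u)=\|(y_c-Gu)_+\|_\infty$.

**Lemma 2.2** *There is $C_1$ such that $u+\theta(u_b-u)$ is feasible whenever $u\in U_{ad}$ and $\min\{1,C_1\operatorname{viol}(u)\}\le\theta\le1$.*

*Proof.* By monotonicity, we need only consider those $u\in U_{ad}$ with $\min(Gu-y_c)\le0$. They form a weakly compact set that does not contain $u_b$. Let $c_1>0$ bound $d_y$ on the range of the states. The strong maximum principle and Hopf's lemma show that $w=(A+c_1)^{-1}(u_b-u)$ is positive on $\bar\Omega$. By compactness, $w\ge1/C_1$ uniformly in $u$. Comparison gives $G(u+\theta(u_b-u))\ge Gu+\theta w$. The case $\theta=1$ is covered by Assumption 1.1. ∎

Taking the least such $\theta$, we obtain a feasible $\tilde u$ with $\|\tilde u-u\|\le C\operatorname{viol}(u)$. Since $f$ is Lipschitz on $U_{ad}$, we can fix $\Lambda>0$ such that

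$$\Phi(u):=f(u)+\Lambda\operatorname{viol}(u)\ge f(\tilde u)+\|\tilde u-u\|\qquad(u\in U_{ad}).\tag{2.2}$$

Thus the minimizers of $\Phi$ on $U_{ad}$ are the global solutions of (P).

**Definition 2.3** *A feasible control $\bar u$ has quadratic growth if, for some $\sigma>0$, the inequality $f(u)\ge f(\bar u)+\sigma\|u-\bar u\|^2$ holds for all feasible $u$ in an $L^2$-neighborhood of $\bar u$.*

This property follows from the second order condition used in [13]; see Proposition 2.9 there. If $d$ is affine in $y$, it holds automatically at the solution.

**Lemma 2.4** *Let $\bar u$ have quadratic growth and let $\bar y=G\bar u$. There are $\sigma_0,\varrho_0>0$ such that $\Phi(u)\ge f(\bar u)+\sigma_0\|u-\bar u\|^2$ for all $u\in U_{ad}$ with $\|Gu-\bar y\|\le\varrho_0$ and $\Phi(u)\le f(\bar u)+\varrho_0$.*

*Proof.* In an $L^2$-neighborhood of $\bar u$, the inequality follows from (2.2). The two conditions force $u$ into that neighborhood if $\varrho_0$ is small; compare [6]. Indeed, suppose that $Gu_k\to\bar y$ and $\limsup\Phi(u_k)\le f(\bar u)$. Then $u_k\rightharpoonup\bar u$, because $G$ is injective, and $\limsup\|u_k\|\le\|\bar u\|$. Hence $u_k\to\bar u$ strongly. ∎

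For $K\ge1$ we introduce the convex model

$$\Phi_z(u)=J(G_zu,u)+\Lambda\|(y_c-G_zu)_+\|_\infty+K\|G_zu-z\|^2 .$$

Lemma 2.1 and Young's inequality give, on $U_{ad}$ and with $C$ independent of $K$,

$$\Phi_z(u)\le\Phi(u)+CK\|Gu-z\|_\infty^2,\tag{2.3}$$

$$\Phi_z(u)\ge\Phi(u)+\tfrac K2\|G_zu-z\|^2-\tfrac CK\|G_zu-z\|_\infty^2.\tag{2.4}$$

### 2.3 First order conditions for the convex model

Up to a known additive constant, minimizing $\Phi_z$ over $U_{ad}$ is the problem

$$\left.\begin{aligned}&\min\ \tfrac\kappa2\|y\|^2+(g_2,y)+\tfrac\nu2\|u\|^2+\Lambda t\\ &y=S(u+g_1),\qquad u\in U_{ad},\qquad y+t\ge y_c,\qquad t\in[0,\infty).\end{aligned}\right\}\tag{Q}$$

Here $S=(A+c)^{-1}$, $c=d_y(\cdot,z)$, $g_1=cz-d(\cdot,z)$, $g_2=-y_d-2Kz$ and $\kappa=1+2K$. Until Section 5, the number $K$ is fixed and all constants are uniform in $z$.

Let $(y^*,u^*,t^*)$ be the solution of (Q) and $j^*$ its value. Slater's condition holds because $t$ may be large. Hence there is a measure $\mu\ge0$ with $\mu(\bar\Omega)\le\Lambda$ and

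$$\int(y^*+t^*-y_c)\,d\mu=0,\qquad(\Lambda-\mu(\bar\Omega))\,t^*=0,\qquad u^*=\operatorname{proj}_{[u_a,u_b]}(-p^*/\nu).\tag{2.5}$$

Here $p^*=S^*(\kappa y^*+g_2-\mu)$, and $S^*$ is the adjoint of $S:L^2\to C(\bar\Omega)$. Any such $\mu$ will serve. The next lemma will be applied to a mollification of it.

**Lemma 2.5** *Let $\vartheta>0$, $0<h\le1$, $\|w\|_1\le C$, $\|w\|\le Ch^{-n}$ and $q=S^*w$. For every constant $k$ with $|k|\le C$ there is $\lambda\ge0$ such that*

$$\|\lambda-(q+k)_+\|_\infty\le h^2,\qquad\|q\|_{W^{2,1}}+\|\lambda\|_{W^{2,1}}\le C_\vartheta h^{-\vartheta}.$$

*Proof.* We have $\|q\|+\|A^*q\|_1\le C$ and $\|q\|_{H^2}\le Ch^{-n}$. Set $\lambda=\Theta(q+k)$ with $\Theta(t)=\frac12(t+\sqrt{t^2+h^4})$. Then $\lambda\in H^2$ satisfies the adjoint boundary condition, and

$$A^*\lambda=\Theta'A^*q-\Theta''\sum_{i,j}a_{ij}\partial_iq\,\partial_jq .$$

The left side has integral zero and the last term has a sign. As in Kato's inequality, this gives $\|A^*\lambda\|_1\le2\|A^*q\|_1$. Since $\Theta''\le h^{-2}$ and $H^2\subset W^{1,4}$, we also have $\|A^*\lambda\|\le Ch^{-8}$. By interpolation, the $L^r$-norms of $A^*q$ and $A^*\lambda$ are at most $Ch^{-16(1-1/r)}$ for $1<r<2$. Now apply (2.1) with $r$ close to $1$. ∎

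## 3 Analysis of the regularized problem

### 3.1 Meshes and virtual controls

Choose a simplex $\hat\Omega\subset\Omega$, with the origin in its interior. Let $\hat\gamma$ and $\gamma$ be the gauges of $\hat\Omega$ and $\Omega$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ near $0$ and $\chi(1)=1$. The map

$$x\mapsto x\,\big[1+\chi(\hat\gamma(x))\,(\hat\gamma(x)/\gamma(x)-1)\big]$$

is bi-Lipschitz from $\hat\Omega$ onto $\Omega$. It is $C^{1,1}$ on each cone over a facet of $\hat\Omega$, and these cones form the mesh $\mathcal T_0$.

We identify functions on $\Omega$ with their pullbacks. Gradients, mean values and face integrals in this section are taken in $\hat\Omega$, while $(\cdot,\cdot)$ and the Sobolev norms still refer to $\Omega$. Let $a(\cdot,\cdot)$ be the bilinear form of $A+c$. After the pullback, its leading coefficients are Lipschitz on each element of $\mathcal T_0$.

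Refine $\mathcal T_0$ uniformly as in [4], so that the new vertices are edge midpoints. Fix an integer $L\ge2$ and a power of two $M\ge4$. For $0\le l\le L$, let $\mathcal T_l$ be the refinement of relative width $h_l=M^{-l}$, and put $h=h_L$. We write

$$X\lesssim Y\quad\text{if}\quad X\le CM^{c_*}Y,$$

where $C$ may depend on $L$ and the data, but the exponent $c_*$ is an absolute constant. **In particular, $c_*$ does not depend on $L$.** Constants written $C$ never depend on $M$.

Let $V_l$ and $W_l$ be the continuous and the discontinuous piecewise affine functions on $\mathcal T_l$, and let $I_l$ be nodal interpolation. Let $b_{l,i}$ be the hat functions of $V_l$, normalized by $(1,b_{l,i})=1$. The coefficients of $w\in V_l$ in this basis have absolute sum at most $C\|w\|_1$.

As in [1], choose an orthogonal basis of $W_l\ominus W_{l-1}$ whose members are each supported in one element of $\mathcal T_{l-1}$. Normalize them to have the same $L^2$-norm as the indicator of that element. For $l=0$, use $W_0$ and $\mathcal T_0$. We call these functions the *wavelets of level $l$*. The wavelet coefficients of a function $w$ are bounded by $\|w\|_\infty$. Conversely, an element of $W_L$ with coefficients in $[-1,1]$ has maximum norm $\lesssim1$.

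**Quasi-interpolation.** Put $|q|_l=\|q\|_1+h_l\|\nabla q\|_1$, and suppose $\|q\|_{W^{2,1}}\le1$. The gradient of the pullback has bounded variation. Its integral over a boundary layer of width $t$ is therefore at most $Ct$ in absolute value, and the same holds for $|\nabla q|$.

For a vertex $x_i$ of $\mathcal T_l$, let $\omega_i=\hat\Omega\cap B(x_i,Ch_l)$ be large enough to contain the stars of all neighboring vertices. Poincaré's inequality provides affine functions $\ell_i$, constant whenever $\bar\omega_i$ meets $\partial\hat\Omega$, such that

$$\sum_i\Big(\|q-\ell_i\|_{L^1(\omega_i)}+h_l\|\nabla(q-\ell_i)\|_{L^1(\omega_i)}\Big)\le Ch_l^2.\tag{3.1}$$

Following [7], define $Q_lq\in V_l$ by taking as nodal values the means of $q$ over $\hat\Omega\cap B(x_i,c_0h_l)$, with $c_0$ small. This operator preserves positivity, is locally $L^1$-stable, and reproduces $\ell_i$ on the star of $x_i$. Hence

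$$|q-Q_lq|_l\le Ch_l^2.\tag{3.2}$$

**Test functions.** For $l\ge1$ and each face $F$ of $\mathcal T_{l-1}$, pick a hat function $b_F\in V_l$ whose node lies in the relative interior of $F$. In the manner of [3], set

$$\Pi_lq=\sum_F\frac{\int_Fq}{\int_Fb_F}\,b_F,\qquad\Pi_0=\Pi_{-1}=0,\qquad\tilde b_{l,i}=b_{l,i}-\Pi_{l-1}b_{l,i}\in V_l .$$

The trace inequality gives $|\Pi_lq|_l\le C|q|_l$, so that $\|\tilde b_{l,i}\|_1\le CM$. For $l\geq1$, the function $q-\Pi_lq$ has zero mean on all faces of $\mathcal T_{l-1}$. Its gradient therefore has zero mean on each element of $\mathcal T_{l-1}$.

We need two estimates for $a$. If $w\in V_m$ and $\nabla q$ has zero mean on each element of $\mathcal T_m$, freezing the leading coefficients yields

$$|a(w,q)|\le C\|w\|_{W^{1,\infty}}|q|_m.\tag{3.3}$$

If $w$ is Lipschitz and $q\in V_l$, elementwise integration by parts yields

$$|a(w,q)|\le Ch_l^{-2}\|w\|_\infty\|q\|_1.\tag{3.4}$$

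Using (3.3) with $m=l-2$ for $k\le l-2$, and (3.4) otherwise, we obtain

$$h_l^2\,|a(w,\tilde b_{l,i})|\lesssim h_{\max(k,l)}^2\qquad\text{for }w\in V_k,\ \|w\|_\infty\le h_k^2.\tag{3.5}$$

**The regularized problem.** The unknowns are $s_l\in V_l$, the control $u\in W_L$, a copy $\eta\in W_L$ of the state, a number $t$, and scalar virtual controls $v_l\ge0$. Put

$$y=I_Ly_c-t+\sum_{l=0}^Ls_l,\qquad\mathcal R(q)=a(y,q)-(u+g_1,q),$$

$$j_h=\tfrac\kappa2\|\eta\|^2+(g_2,y)+\tfrac\nu2\|u\|^2+\Lambda t,\qquad\phi_l=h_l^{-2},\qquad\xi_l=h^{n-2}h_l^{-n}.$$

Note that $h_l^2\le\xi_l^{-1}=h^2M^{n(L-l)}$. With constants $\psi$ and $C_0$ still to be chosen, consider

$$\left.\begin{aligned}&\min\ j_h+\psi\sum_{l=0}^Lv_l\\ &|\mathcal R(\tilde b_{l,i})|\le\phi_lv_l,\qquad|(y-\eta,b_{l,i})|\le\phi_lv_l&&\text{for all }l,i,\\ &u_a-\xi_lv_l\le(u,b_{l,i})\le u_b+\xi_lv_l&&\text{for all }l,i,\\ &0\le s_l\le C_0M^3h_l^2,\qquad0\le t\le C_0,\\ &\text{all wavelet coefficients of }u,\eta\text{ lie in }[-C_0,C_0].\end{aligned}\right\}\tag{Q$_h$}$$

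Expand $I_Ly_c$ into the differences $(I_k-I_{k-1})y_c$. This shows that every feasible point satisfies

$$y=\sum_{k=0}^Ly_k,\quad y_k\in V_k,\quad\|y_k\|_\infty\lesssim h_k^2,\qquad\|y\|_{W^{1,\infty}}+\|u\|_\infty+\|\eta\|_\infty\lesssim1.\tag{3.6}$$

### 3.2 Positive decompositions

Splitting a slack function into nonnegative multilevel pieces is the idea behind constraint decomposition methods [23]; see also [19]. We need splittings of second order, both in $L^\infty$ and in $L^1$.

**Lemma 3.1** *Let $s\ge0$ with $\|s\|_{C^{1,1-1/L}(\bar\Omega)}\le C$. Then $I_Ls=\sum_ls_l$ with $s_l\in V_l$ and $0\le s_l\le CM^3h_l^2$.*

*Proof.* Consider all uniform refinements of relative width $2^{-j}\ge h$. On the $j$-th one, the interpolation error of $s$ is at most $D4^{-j}$, where $D=CM$. Let $\sigma_j$ be the piecewise affine function with nodal values $(s-4D4^{-j})_+$.

We claim that $\sigma_j\le\sigma_{j+1}$. This is clear at the old vertices. Let $x$ be the midpoint of an edge $[x',x'']$, and suppose $\sigma_j(x)>0$. Then, say, $\sigma_j(x')>0$, and

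$$\sigma_j(x)\le\tfrac12\big(s(x')-4D4^{-j}+s(x'')\big)\le s(x)-D4^{-j}\le\sigma_{j+1}(x).$$

Also $\|s-\sigma_j\|_\infty\le5D4^{-j}$. Keep the $\sigma_j$ belonging to $\mathcal T_0,\dots,\mathcal T_{L-1}$, append $I_Ls$, and take successive differences, starting from zero. ∎

**Lemma 3.2** *Let $q\ge0$ with $\|q\|_{W^{2,1}}\le1$. There are nonnegative $\lambda_l\in V_l$ such that*

$$\Big\|q-\sum_l\lambda_l\Big\|_1\le Ch^2,\qquad\xi_l\|\lambda_l\|_1\le CM^{2n}.$$

*Proof.* We construct $0\le m_0\le\dots\le m_L=Q_Lq$ with $m_l\in V_l$, and write $E_l=\|q-m_l\|_1$.

Suppose that $m=m_{l+1}$ is known. For a vertex $x_i$ of $\mathcal T_l$, let $e_i$ be the maximum of $|m-\ell_i|$ on its star. The inverse inequality on $\mathcal T_{l+1}$ and (3.1) give

$$h_l^n\sum_ie_i\le CM^n(E_{l+1}+h_l^2).\tag{3.7}$$

On the star of $x_i$ we have $|m-I_lm|\le2e_i$. So the function in $V_l$ with nodal values $m(x_i)-2e_i$ lies below $m$.

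Call $x_i$ *low* if $m(x_i)<2e_i$. Set $m_l=0$ at all vertices of elements that have a low vertex, and $m_l(x_i)=m(x_i)-2e_i$ at the other vertices. Inspecting the two kinds of elements shows that $0\le m_l\le m$.

If $x_i$ is low, then $\ell_i(x_i)\le3e_i$, while $\ell_i\ge-e_i$ on the star. Either $\ell_i$ is constant, or the star contains the ball $B(x_i,c_0h_l)$. In both cases $m\le Ce_i$ on the star. Therefore $\|m-m_l\|_1\le Ch_l^n\sum_ie_i$. Since $M^n\xi_l=\xi_{l+1}$ and $\xi_lh_l^2\le1$, inequality (3.7) implies

$$\xi_lE_l\le C\,\xi_{l+1}E_{l+1}+CM^n .$$

By (3.2), $\xi_LE_L\le C$. Thus $\xi_lE_l\le CM^n$ for all $l$, with $C$ depending on $L$. Take $\lambda_0=m_0$ and $\lambda_l=m_l-m_{l-1}$. ∎

### 3.3 Error estimate

**Lemma 3.3** *For a feasible point of $(\mathrm Q_h)$, put $V=h^2+\sum_lv_l$. If $\|q\|_{W^{2,1}}\le1$, then*

$$|\mathcal R(q)|+|(y-\eta,q)|\lesssim V .$$

*If also $q\ge0$, then $(q,u_a-u)\lesssim V$ and $(q,u-u_b)\lesssim V$.*

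*Proof.* The last assertion follows from Lemma 3.2 and (3.6). Indeed, $(\lambda_l,u_a-u)$ and $(\lambda_l,u-u_b)$ are at most $\xi_lv_l\|\lambda_l\|_1$.

Next put $w_0=Q_0q$, $w_l=(Q_l-Q_{l-1})q$ and $q_{L+1}=q-Q_Lq$. By (3.2), $\|w_l\|_1\le CM^2h_l^2$ and $|q_{L+1}|_L\le Ch^2$. Testing $y-\eta$ with these pieces gives $|(y-\eta,q)|\lesssim V$.

For the residual, define $q_l=w_l+\Pi_lq_{l+1}\in V_l$ for $l=L,\dots,0$. For $l<L$ we have $\|\Pi_lq_{l+1}\|_1\le CM\|q_{l+1}\|_1$. Hence $\|q_l\|_1\le CM^2h_l^2$ by induction. Moreover,

$$q=\sum_{l=0}^L(q_l-\Pi_{l-1}q_l)+\tilde q,\qquad\tilde q=q_{L+1}-\Pi_Lq_{L+1},\qquad|\tilde q|_L\le Ch^2 .$$

The $l$-th summand contributes at most $C\|q_l\|_1\phi_lv_l\lesssim v_l$ to $|\mathcal R(q)|$. In $\mathcal R(\tilde q)$ we use (3.6). The terms $a(y_k,\tilde q)$ with $k<L$ are estimated by (3.3) with $m=L-1$. The term with $k=L$ is estimated using $\|\nabla y_L\|_\infty\lesssim h$. This gives $|\mathcal R(\tilde q)|\lesssim h^2$. ∎

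**Theorem 3.4** *There are $C_0$ and $1\le\psi\lesssim1$ with the following property. If the objective value $\iota$ of a feasible point of $(\mathrm Q_h)$ exceeds the minimum by at most $\epsilon\in[0,1]$, then*

$$|\iota-j^*|+\|u-u^*\|^2+\|y-y^*\|_\infty^2\lesssim h^2+\epsilon .$$

*Proof. Construction of a feasible point.* Apply Lemma 3.1 to $s=y^*+t^*-y_c$ and take $t=t^*$. Let $u$ and $\eta$ be the $L^2$-projections of $u^*$ and $y^*$ onto $W_L$. The bounds on the variables hold if $C_0$ is large.

We have $y=I_Ly^*$ and $\|y-y^*\|_\infty\lesssim h^2$. Since $V_l\subset W_L$,

$$(u,b_{l,i})\in[u_a,u_b],\qquad(y-\eta,b_{l,i})=(y-y^*,b_{l,i}),\qquad\mathcal R(\tilde b_{l,i})=a(y-y^*,\tilde b_{l,i}).$$

By (3.4), this point is feasible with $v_l\lesssim h^2$. For every $\psi\lesssim1$ it follows that

$$\min(\mathrm Q_h)-j^*\lesssim h^2.\tag{3.8}$$

*Lower bound.* Let $\chi_x$ be the indicator of $\Omega\cap B(x,h^2)$, normalized to have integral one. Set

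$$\mu_h=\int\chi_x\,d\mu(x),\qquad p=S^*(\kappa y^*+g_2-\mu_h).$$

On a Lipschitz function, $\mu$ and $\mu_h$ differ by at most $\Lambda h^2$ times its Lipschitz constant. Since $S$ maps $L^\infty$ to $W^{1,\infty}$, we get $\|p-p^*\|_1\le Ch^2$.

For any feasible point, convexity and the identity $a(y-y^*,p)=\mathcal R(p)+(u-u^*,p)$ give

$$\begin{aligned}j_h-j^*-\tfrac\nu2\|u-u^*\|^2\ge{}&\kappa(y^*,\eta-y)+\mathcal R(p)+(p+\nu u^*,u-u^*)\\&+\big[(\mu_h,y-y^*)+\Lambda(t-t^*)\big].\end{aligned}\tag{3.9}$$

By (2.5) and $y+t\ge I_Ly_c$, the bracket equals

$$(\mu_h,y+t-y_c)-(\mu_h,y^*+t^*-y_c)+(\Lambda-\mu(\bar\Omega))\,t\ge-Ch^2 .$$

The projection formula in (2.5) gives

$$(p^*+\nu u^*,u-u^*)=\big((p^*+\nu u_a)_+,u-u_a\big)+\big((-p^*-\nu u_b)_+,u_b-u\big).$$

Here we replace $p^*$ by $p$, and then the two positive parts by the functions of Lemma 2.5 with $\vartheta=1/L$. By (3.6), the error is $\lesssim h^2$. These two functions, as well as $p$ and $y^*$, have $W^{2,1}$-norm at most $CM$. Lemma 3.3 therefore turns (3.9) into

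$$j_h\ge j^*+\tfrac\nu2\|u-u^*\|^2-\psi_0V,$$

where $\psi_0\lesssim1$ does not depend on $\psi$. Choose $\psi=\psi_0+1$. Together with (3.8), this yields

$$|\iota-j^*|+\|u-u^*\|^2+V\lesssim h^2+\epsilon .$$

*The state.* We have $(\chi_x,y-S(u+g_1))=\mathcal R(S^*\chi_x)$. Lemmas 2.5 and 3.3, together with the Lipschitz bounds from (3.6), give $\|y-S(u+g_1)\|_\infty\lesssim V$. Finally, $\|S(u-u^*)\|_\infty\le C\|u-u^*\|$. ∎

## 4 Solution of the regularized problem

### 4.1 A multirate primal-dual iteration

Consider minimizing

$$\Psi(x)=\sum_\beta\Psi_\beta(x_\beta)+\sum_\alpha\max\Big(\sum_\beta B_{\alpha\beta}x_\beta-g_\alpha\Big)\tag{4.1}$$

over vectors with entries in $[-1,1]$. The maximum is taken over components, and each $\Psi_\beta$ is a sum of convex polynomials of degree at most two in single coordinates. Every row block $\alpha$ and every column block $\beta$ has a level in $\{0,\dots,L\}$. Let $m=m(\alpha,\beta)$ be the larger of the two levels.

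**Proposition 4.1** *Let $\rho\ge2$ be an integer, $N_0\ge1$ and $\omega>0$. Suppose that blocks of level $l$ have at most $N_0\rho^l$ components. Suppose also that $B_{\alpha\beta}$ has at most $N_0\rho^m$ nonzero entries and absolute row sums at most $\omega\rho^{L-m}$. Then a point with*

$$\Psi(x)\le\min\Psi+C\omega\rho^2\log(N_0\rho)$$

*can be computed in $CN_0\rho^{L+1}$ operations. The constant depends only on $L$ and the number of blocks.*

The iteration below combines optimistic updates [20, 22] with Sherman's regularizer for games between a cube and a simplex [21]. Evaluating weak terms less often than strong ones is also the principle of sliding methods [15].

*Proof. Reduction to adjacent levels.* Suppose that the levels of $\alpha$ and $\beta$ differ by at least two. Put $\gamma=\omega\rho^{L-m}$ and write $B_{\alpha\beta}=\gamma B'B''$, where one factor is the identity on the block of lower level. Both factors have absolute row sums at most one.

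Run through the levels strictly between that of $\beta$ and that of $\alpha$, starting next to $\beta$. On the $i$-th of them, $1\le i\le i_0$, add a column block $x^{(i)}$ and a row block representing the term $\gamma\|x^{(i)}-x^{(i-1)}\|_{\ell^\infty}$. Here $x^{(0)}$ stands for $B''x_\beta$. Replace $B_{\alpha\beta}x_\beta$ by $\gamma B'x^{(i_0)}$.

By the triangle inequality, the new objective is at least the old one. The two agree when all copies equal $x^{(0)}$. The hypotheses persist with $2N_0$ in place of $N_0$. We may thus assume that only equal or adjacent levels are coupled.

*The iteration.* Scale $\Psi$ so that $\omega\rho^L=1$. Give each block of level $l$ the period $\tau=\rho^l$, and set $D_{\alpha\beta}=\rho^m|B_{\alpha\beta}|$. Absolute values, squares, roots and logarithms are taken entrywise. Let $\vartheta$ be $60(2\rho+1)^2$ times the number of column blocks.

Associate a probability vector $\pi_\alpha$ with each row block. Start with $x^0=0$ and uniform $\pi^0_\alpha$. At step $k=0,\dots,\rho^L-1$, only the blocks whose period divides $k$ are changed. For these, $x_\beta^{k+1}$ and $\pi_\alpha^{k+1}$ minimize, respectively,

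$$(k+\tau_\beta)\Psi_\beta(x_\beta)+x_\beta\cdot\Big[B^\top\Big(\sum_{j=1}^k\pi^j+\tau_\beta\pi^k\Big)\Big]_\beta+x_\beta^2\cdot[D^\top\pi^k]_\beta,\tag{4.2}$$

$$\pi_\alpha\cdot\Big[(k+\tau_\alpha)g-B\Big(\sum_{j=1}^kx^j+\tau_\alpha x^k\Big)+D(x^k)^2\Big]_\alpha+\vartheta\,\pi_\alpha\cdot\log\pi_\alpha.\tag{4.3}$$

Both minimizers are explicit, by clipping and by normalized exponentials. Running sums are brought up to date only when they are used. A block of level $l$ is updated $\rho^{L-l}$ times, at a cost of $CN_0\rho^{l+1}$ each time. This gives the operation count.

Let $\mathcal L(x,\pi)=\sum_\beta\Psi_\beta(x_\beta)+\pi\cdot(Bx-g)$. In the appendix we prove that

$$\sum_{k=1}^{\rho^L}\big(\mathcal L(x^k,\pi)-\mathcal L(x,\pi^k)\big)\le C\rho^2\log(N_0\rho)\tag{4.4}$$

for all admissible $x$ and $\pi$. Since $\Psi=\max_\pi\mathcal L(\cdot,\pi)$, the mean of $x^1,\dots,x^{\rho^L}$ has the asserted accuracy. ∎

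### 4.2 Cost of the convex model

**Theorem 4.2** *Let $\delta>0$. There is $L$ such that, for $0<\epsilon\le1$ and a suitable $M$, the following holds for every $z\in V_L$ with $\|z\|_\infty\le R$. In $C\epsilon^{-n/2-\delta}$ operations one can compute a number $\iota$ and functions $u\in W_L$, $y\in V_L$ with*

$$|\iota-\min_{U_{ad}}\Phi_z|+\|u-u^*\|^2+\|y-y^*\|_\infty^2\le\epsilon .$$

*Proof.* Eliminate each $v_l$ from $(\mathrm Q_h)$. Its least feasible value is a maximum of affine functions. Multiplied by $\psi$, these form the row block of level $l$. The column block of level $k$ consists of the nodal values of $s_k$ and the level $k$ wavelet coefficients of $u$ and $\eta$. The variable $t$ is put on level $0$. Rescale all variables to $[-1,1]$. Since the wavelets are orthogonal, the problem has the form (4.1).

By (3.5), the variables $s_k$ and $t$ enter the rows of level $l$ with absolute row sums $\lesssim h_{\max(k,l)}^2$. Wavelets of level $k$ do not enter if $k>l$, because they are orthogonal to $V_l$. If $k\le l$, they enter with absolute row sums $\lesssim\xi_l^{-1}$. All supports are local. Hence Proposition 4.1 applies with

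$$\rho=M^n,\qquad N_0\lesssim1,\qquad\omega\lesssim h^2 .$$

Each element of $\mathcal T_L$ meets $\lesssim1$ basis and test functions, so assembly takes $\lesssim h^{-n}$ operations.

By Theorem 3.4, we obtain the error $CM^{c_*-2L}$ at the cost $CM^{c_*+nL}$, with an absolute constant $c_*$. Fix $L>c_*$ such that $(nL+c_*)/(2L-c_*)\le n/2+\delta$. Then take the least $M$ that gives the required accuracy. ∎

## 5 Complexity of problem (P)

### 5.1 The upper bound

We return to the semilinear problem and prove the main result.

**Theorem 5.1** *Let Assumption 1.1 hold and let $\delta>0$.*

*(a) Let $\bar u$ have quadratic growth, and let a fixed finite element function sufficiently close to $G\bar u$ in $C(\bar\Omega)$ be given. For every $\varepsilon\in(0,1)$, a deterministic algorithm computes a number $\iota$ and a feasible control $u$ with*

$$|\iota-f(\bar u)|\le\varepsilon,\qquad\|u-\bar u\|\le\sqrt\varepsilon$$

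*in at most $C\varepsilon^{-n/2-\delta}$ operations. Neither $C$ nor the required closeness depends on $\varepsilon$.*

*(b) If every global solution of (P) has quadratic growth, the same conclusion holds for some global solution $\bar u$, without an initial guess.*

*Proof.* In the error estimates of this proof, $C$ does not depend on $K$ or $r$.

*A selection step.* Let $0<r\le1$. Let $Z$ be a finite set of finite element functions, one of which is within $r/K$ of $\bar y=G\bar u$ in the maximum norm. Apply Theorem 4.2 to every member of $Z$ with $\epsilon=(r/(4K))^2$, and select the $z$ with the least computed value. Let $u_z$ be the exact minimizer of $\Phi_z$, and put $y_z=G_zu_z$. By (2.3) and (2.4),

$$\Phi(u_z)+\tfrac K2\|y_z-z\|^2-\tfrac CK\|y_z-z\|_\infty^2\le\Phi_z(u_z)\le f(\bar u)+\tfrac CKr^2.\tag{5.1}$$

*(a)* Call a finite element function $y^0$ *$r$-accurate* if

$$y^0=\bar y+e_1+e_2,\qquad\|e_1\|_{H^2}\le r,\qquad\|e_2\|_\infty\le r/(2K).$$

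The unit ball of $H^2$ is bounded in $C^{0,1/2}(\bar\Omega)$. It therefore has a finite $1/(2K)$-net $\mathcal N$ in the maximum norm. For $\mathcal N$ we take all finite element functions on a fixed fine mesh whose nodal values lie in a fixed fine grid of $[-C,C]$.

Given an $r$-accurate $y^0$, perform the selection step with $Z=y^0+r\mathcal N$. Every $z\in Z$ satisfies $\|z-\bar y\|_\infty\le Cr$. In particular, $R$ can be fixed independently of $K$.

Since $\Phi\ge0$ and $\|y_z-z\|_\infty\le C$, inequality (5.1) and Lemma 2.1 give

$$\Phi(u_z)\le f(\bar u)+C/K,\qquad\|Gu_z-\bar y\|\le C(K^{-1/2}+r).$$

So Lemma 2.4 applies to $u_z$ if $K$ is large and $r\le r_0$, for a suitable $r_0>0$. Lemma 2.1, used at $\bar u$, also gives

$$\|y_z-z\|_\infty\le C(\|u_z-\bar u\|+r).$$

Insert both facts into (5.1). For large $K$ we obtain

$$\tfrac{\sigma_0}2\|u_z-\bar u\|^2+\tfrac K2\|y_z-z\|^2\le\tfrac CKr^2,\qquad|\Phi_z(u_z)-f(\bar u)|\le Cr^2.\tag{5.2}$$

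By Lemma 2.1 once more,

$$\|y_z-\bar y\|_{H^2}\le C\big(\|y_z-z\|+\|u_z-\bar u\|\big)\le CK^{-1/2}r .$$

Fix $K$ so that this is at most $r/2$. The computed state is within $r/(4K)$ of $y_z$ in the maximum norm. It is therefore $r/2$-accurate.

An initial guess within $r_0/(2K)$ of $\bar y$ is $r_0$-accurate. We repeat the step with $r=r_0,r_0/2,r_0/4,\dots$ We never use a mesh coarser than those carrying the initial guess and $\mathcal N$. Then each $z$ belongs to the current space $V_L$, and only the constants are affected.

By (5.2), the computed value has error $O(r^2)$ and the computed control has error $O(r)$. After projection onto $U_{ad}$, this control violates the state constraint by $O(r)$. Lemma 2.2 makes it feasible through a further change of size $O(r)$. We stop when $r$ is a sufficiently small multiple of $\sqrt\varepsilon$. A step costs $O(r^{-n-2\delta})$ operations, so the total is $O(\varepsilon^{-n/2-\delta})$.

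*(b)* The set of global solutions is compact in $L^2$, by the norm convergence argument of Lemma 2.4. Quadratic growth makes it finite. The parameters in (a) can thus be chosen to work for all global solutions, and it remains to compute an initial guess.

Perform one selection step with $r=1$ and another parameter $K'$. Take for $Z$ a finite $1/K'$-net, of the type used above, of an $H^2$-ball containing $G(U_{ad})$. Apply (5.1) with a global solution $\bar u$. Since now $\Phi\ge f(\bar u)$ on $U_{ad}$, we get

$$\Phi(u_z)\le\min\Phi+C/K',\qquad\|y_z-z\|\le C/K' .$$

By Lemma 2.1, the computed state is within $C/K'$ of $Gu_z$ in the maximum norm. Every minimizing sequence for $\Phi$ has a subsequence whose states converge uniformly to a globally optimal state. Hence a sufficiently large $K'$ supplies the required initial guess. The cost of this step does not depend on $\varepsilon$. ∎

### 5.2 The lower bound

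The following adversary argument is of the kind used in information-based complexity [24].

**Theorem 5.2** *Let $A=-\Delta$, $d(x,y)=y$, $y_d=-1$, $u_a=0$, $u_b=1$ and $k\in\{1,2\}$. Suppose that a deterministic algorithm accesses $y_c$ through adaptively chosen linear functionals. Suppose also that it returns the minimal value of (P) up to $\varepsilon$ whenever $\|y_c\|_{C^{k-1,1}(\bar\Omega)}\le1/2$. Then, for small $\varepsilon$, it evaluates at least $c_1\varepsilon^{-n/k}$ functionals on some input, where $c_1>0$ does not depend on $\varepsilon$.*

*Proof.* Every admissible state satisfies $y\ge0$ and $-\Delta y\le1$. Moreover, $f(u)\ge f(0)+\int_\Omega y$. For $y_c=0$, the minimal value is thus $f(0)$. Suppose that the algorithm uses at most $N\ge1$ functionals on this input.

Choose $2N$ disjoint balls $B(x_i,r)\subset\Omega$ with $r\sim N^{-1/n}$. Place in each a smooth bump with value $c_2r^k$ at $x_i$. If $c_2$ is small, all combinations with coefficients in $[-1,1]$ are allowed inputs.

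The coefficient vectors annihilated by the chosen functionals form a symmetric polytope. A vertex of this polytope has at least $N$ entries equal to $\pm1$. After a change of sign, at least $N/2$ of them equal $1$. The algorithm cannot distinguish the corresponding $y_c$ from zero.

Let $y$ be feasible for this $y_c$. The function $y+|x-x_i|^2/(2n)$ is subharmonic. For a small fixed $c_3$, the mean of $y$ over $B(x_i,c_3r)$ is therefore at least $c_2r^k/2$ at each of those $N/2$ centers. Hence $\int_\Omega y\ge c_4N^{-k/n}$. The two minimal values differ by at least this amount, so $2\varepsilon\ge c_4N^{-k/n}$. ∎

These problems are uniformly strongly convex and uniformly strictly feasible. The case $k=2$ shows that the exponent $n/2$ in Theorem 5.1 cannot be lowered. The case $k=1$ shows that Lipschitz continuity of $y_c$ would not suffice.

**Remark 5.3** The lower bound concerns the minimal value, not the control error alone. In Theorem 5.1, the accuracy $\varepsilon$ is asserted for the computed number $\iota$. For the cost $f(u)$ of the computed control, the proof gives $f(\bar u)+O(\sqrt\varepsilon)$. The constants, which include the sizes of the nets, may be very large, and no claim about practical speed is made.

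## Appendix

It remains to prove (4.4).

*Proof.* Write $\Delta x^k=x^{k+1}-x^k$, and similarly for other sequences. The matrix $D_{\alpha\beta}$ has row sums at most one. It dominates both $\tau_\alpha|B_{\alpha\beta}|$ and $\tau_\beta|B_{\alpha\beta}|$.

*One block.* Consider a block with period $\tau$, and let $w_i$, $1\le i\le i_*=\rho^L/\tau$, be its value at the times $(i-1)\tau<k\le i\tau$. Let $F^k$ be its component of $(B^\top\pi^k,-Bx^k)$. Let $f_0$ be $\Psi_\beta$ for a column block and $w\mapsto g_\alpha\cdot w$ for a row block. With sums over the $i$-th period, put

$$f_i(w)=\tau f_0(w)+w\cdot\sum_kF^k,\qquad e_i=\sum_k\big(F^k-F^{(i-1)\tau}\big).$$

By (4.2) and (4.3), $w_i$ minimizes $H_i=f_1+\dots+f_i+r_i$, where

$$r_i(w)=-e_i\cdot w+\begin{cases}w^2\cdot[D^\top\pi^{(i-1)\tau}]_\beta&\text{for a column block,}\\ w\cdot[D(x^{(i-1)\tau})^2]_\alpha+\vartheta\,w\cdot\log w&\text{for a row block.}\end{cases}$$

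Strong convexity, and the fact that relative entropy dominates the squared Hellinger distance, give $H_i(w_{i+1})\ge H_i(w_i)+\delta_i$. With $k=i\tau$, the gain is

$$\delta_i=\sum_\alpha\pi_\alpha^{k-\tau_\beta}\cdot D_{\alpha\beta}(\Delta x_\beta^k)^2\qquad\text{or}\qquad\delta_i=\vartheta\,\big|\Delta\sqrt{\pi_\alpha^k}\big|_2^2,\tag{A.1}$$

respectively. Sum these inequalities and use $H_{i_*}(w_{i_*})\le H_{i_*}(w)$. This gives

$$\sum_i\big(f_i(w_i)-f_i(w)\big)\le r_{i_*}(w)-r_{i_*}(w_{i_*})+\sum_{i<i_*}\big(r_i(w_{i+1})-r_i(w_i)-\delta_i\big).\tag{A.2}$$

*Summation over the blocks.* The left sides of (A.2) add up to the left side of (4.4). The end terms and the telescoping entropy terms contribute at most $C\vartheta\log(N_0\rho)$.

For a coupled pair $(\alpha,\beta)$, the terms with $D$ that come from the differences of the $r_i$ are

$$\sum_{k\ge1}\Big(\pi_\alpha^{k-\tau_\beta}\cdot D_{\alpha\beta}\big((x_\beta^{k+1})^2-(x_\beta^k)^2\big)+\Delta\pi_\alpha^k\cdot D_{\alpha\beta}(x_\beta^{k-\tau_\alpha})^2\Big).$$

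A term is absent when the corresponding block is not updated. Replace $\pi_\alpha^{k-\tau_\beta}$ by $\pi_\alpha^k$, and $x_\beta^{k-\tau_\alpha}$ by $x_\beta^{k+1}$. The sum then telescopes and is at most one.

Put $\bar\tau=\max(\tau_\alpha,\tau_\beta)$ and

$$E_{\alpha\beta}=\sum_{\substack{0\le j,k<\rho^L\\|j-k|\le\bar\tau}}|\Delta\pi_\alpha^j|\cdot D_{\alpha\beta}|\Delta x_\beta^k|.$$

Each of the two replacements causes an error of at most $2E_{\alpha\beta}$. The terms $-e_i\cdot(w_{i+1}-w_i)$ of the two blocks contribute at most $E_{\alpha\beta}$ each for this pair. It remains to absorb $6E_{\alpha\beta}$ into the gains (A.1).

*Absorption.* Fix an update time $k\ge1$ of $\beta$, and put

$$\bar\pi=\pi_\alpha^{k-\tau_\beta},\qquad\zeta=\sum_{|j-k|\le\bar\tau}\big|\Delta\sqrt{\pi_\alpha^j}\big|.$$

Componentwise, $\sum_{|j-k|\le\bar\tau}|\Delta\pi_\alpha^j|\le2\zeta(\sqrt{\bar\pi}+\zeta)$. For $|s|\le2$,

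$$12\,\zeta(\sqrt{\bar\pi}+\zeta)|s|\le\bar\pi s^2+60\zeta^2 .$$

Hence the part of $6E_{\alpha\beta}$ belonging to $k$ is at most

$$\bar\pi\cdot D_{\alpha\beta}(\Delta x_\beta^k)^2+60|\zeta|_2^2 .$$

The first term is cancelled by the column gain in (A.1).

Since the two levels differ by at most one, each window contains at most $2\rho+1$ updates of $\alpha$. Likewise, each update of $\alpha$ lies in at most $2\rho+1$ windows. The second terms therefore sum to at most

$$60(2\rho+1)^2\sum_j\big|\Delta\sqrt{\pi_\alpha^j}\big|_2^2 .$$

After summation over $\beta$, the terms with $j\ge1$ are cancelled by the row gains in (A.1), by the choice of $\vartheta$. The remaining terms, those with $j=0$ or $k=0$, contribute at most $C\rho^2$. ∎
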